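# Average-Case Polynomial-Time Conditional-Mean Estimation Via Annealed Jump-Diffusion Processes, Without Target Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

An annealed jump-diffusion process is shown to sample the posterior of multiple target direction finding in polynomial time, on average over data generated by the model. The sensor is a uniform linear array of $n$ elements in white Gaussian noise. The prior is Poisson, so the number of targets is unknown, may exceed $n$, and includes targets that are arbitrarily close together. Each track must stay within $b$ beamwidths of a reference direction. The expected number of targets per beamwidth, each weighted by $\exp(\mathrm{SNR}/A)$, must be at most $A$. Here $A$ and $b$ are arbitrary constants, so any fixed density is allowed together with any fixed signal-to-noise ratio (SNR). The expected variation distance from the posterior is at most $\eta$ after $(n/\eta)^C$ proposed jumps, where $C$ depends on $A$ and $b$. Conditional means of all bounded functions of the scene follow at polynomial cost. A similar bound holds for sensors of bounded range in any dimension when the weighted density is small. The proof exchanges the targets of two posterior samples, using the fact that each is distributed as the prior.

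## 1 Introduction

This paper concerns the cost of generating conditional means when a sensor array observes an unknown number of targets. Miller, Srivastava and Grenander [1], following [2], posed tracking and recognition as estimation on a union of spaces of different dimensions. They proposed to sample the posterior with a process that diffuses within each space and jumps between spaces. Their theorem asserts convergence in variation norm. It leaves open the question on which the method depends: *does the time to converge grow polynomially or exponentially with the numbers of sensors and targets?*

There are three reasons to fear exponential growth. The posterior is multimodal. Targets closer than a beamwidth have nearly parallel direction vectors, so the conditioning assumptions of sparse recovery fail. Finally, the interaction between two targets decays only as the reciprocal of their angular distance. With a positive density of targets, the absolute interactions across a cut of the field of view sum to order $n$. The usual argument for one-dimensional systems therefore gives only an exponential bound.

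We prove that *for a uniform linear array, polynomially many jumps suffice on average over data drawn from the model.* The prior is Poisson, tracks have bounded angular extent, and density and SNR obey the moment condition (3) below. The jumps are births and deaths of whole tracks, and the noise level is lowered gradually to its true value. The exponent of the polynomial depends on the constants in these assumptions. Nothing is assumed about separation, and neither the density nor the SNR has to be small. In this regime, the Bayes risk for any bounded function of the scene is attainable in polynomial time, to any inverse polynomial accuracy.

The proof transforms one posterior sample into another by exchanging their targets in order of direction. Three observations make this affordable.

- The energy cost of an exchange does not involve the data. Each sample is distributed as the prior, so the cost can be estimated under the prior.
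- The long-range part of the cost is a sum of products of Laplace transforms of the scene. Hilbert's inequality shows that it is typically logarithmic in $n$.
- By convexity, a cluster of targets can be exchanged at a cost linear in its size, although it contains quadratically many interactions.

Trans-dimensional sampling has been in wide use since [2, 3]. Andrieu and Doucet [4] proved geometric convergence for sinusoids in noise, and Qin [5] gave general criteria for geometric ergodicity. Neither gives a polynomial bound for the problem considered here. Oh, Russell and Sastry [6] obtained one for single-scan association of point detections with a known number of targets. Super-resolution algorithms recover separated sources [7, 8], or interpolate the signal without a frequency gap [9], but do not compute the posterior. Polynomial samplers for sparse regression [10, 11] use designs that are well conditioned on sparse vectors. El Alaoui and Montanari [12] compute local marginals on amenable graphs with side information. To our knowledge, no algorithm was known to sample the array posterior in polynomial time when the number of unseparated targets is proportional to $n$.

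Several tools are borrowed. Encoding a path by a complementary configuration is due to Jerrum and Sinclair [13], and the sweep is modeled on the cut-width bound of [14]. Weak Poincaré inequalities come from [15] and were combined with annealing in [16]. Our path of posteriors is stochastic localization [17]. That posterior samples follow the prior is the Nishimori identity [18]. We also use a representation familiar from multipole methods [19], the variational method for concentration [20], and disagreement percolation [21].

Sections 2 and 3 define the scenes and the posterior. Section 4 gives the sampler and the two theorems, and section 5 draws consequences. The proofs are in the Appendix.

## 2 Scenes and Signatures

A *track* $z$ is a point of a standard Borel space $\mathcal Z$. It may record a target's type, positions, orientations, amplitudes, and times of appearance and disappearance. A *scene* $x$ is a finite set of tracks, and $|x|$ is their number.

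Each track has a *signature* $a(z)$, its noiseless contribution to the complete data record. Signatures lie in a finite-dimensional real inner product space, with complex coordinates treated as pairs of real ones. They superpose:
$$S(x)=\sum_{z\in x}a(z).$$
The noise will have unit variance in each real coordinate. Thus $\|a(z)\|^2$ is the SNR of the track, integrated over all sensors and frames.

## 3 Bayesian Posterior

### 3.1 Prior on scenes

The prior $\mu$ is the Poisson process on $\mathcal Z$ with a nonatomic intensity measure $\kappa$ of total mass $\bar\kappa\in(0,\infty)$. The number of tracks is Poisson with mean $\bar\kappa$, and the tracks are independent with law $\kappa/\bar\kappa$. Models of target dynamics and type enter through this law. We use the Mecke formula [22]:
$$\int\sum_{z\in x}F(x\setminus z,z)\,\mu(dx)=\iint F(x,z)\,\mu(dx)\,\kappa(dz),\qquad F\ge0 .$$

### 3.2 Data likelihood

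The data are
$$y=S(X)+W,\qquad X\sim\mu, \tag{1}$$
where $W$ is an independent standard Gaussian vector. We consider two kinds of sensor, with constants $A\ge1$ and $b\ge0$.

**Linear array.** Measure electrical angle in beamwidths, so that directions form the circle $\mathbb R/n\mathbb Z$. The direction vector of the $n$-element array is
$$d(\theta)=n^{-1/2}\big(e^{2\pi ik\theta/n}\big)_{k=0}^{n-1}.$$
A track has a reference direction $\theta(z)$. In frame $j=1,\dots,L$ it has a complex amplitude $s_j(z)$ and a displacement $\xi_j(z)$ with $|\xi_j(z)|\le b$. Its signature is
$$a(z)=\Big(s_1d(\theta+\xi_1),\ \dots,\ s_Ld(\theta+\xi_L),\ g(z)\Big). \tag{2}$$
The optional component $g$ is the output of an imager. We require only that $g(z)\perp g(z')$ when the reference directions are more than $b$ apart. The number $L$ is unrestricted, and $j$ may also index the rows of a rectangular array.

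The moment condition is that, for every Borel set $B$ of directions with length $|B|$,
$$\int_{\theta(z)\in B}e^{\|a(z)\|^2/A}\,\kappa(dz)\le A\,|B| . \tag{3}$$

**Remark:** With at most $\rho$ targets per beamwidth on average and SNR at most $\lambda$, condition (3) holds if $\rho e^{\lambda/A}\le A$. Any fixed $\rho$ and $\lambda$ qualify for some $A$, as do Gaussian amplitudes of fixed total variance. In sparse scenes $\lambda$ may be any fixed multiple of $\log(1/\rho)$, the scale on which an isolated target becomes detectable.

**Local sensor.** Each track belongs to one of $n$ cells. The cells are the vertices of a graph of maximum degree at most $\Delta$, where $\Delta\ge1$. Signatures are orthogonal unless their cells coincide or are adjacent. An example is an image sequence of any size and length, with tracks of bounded extent in space and time. Here we require, for every cell $v$,
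$$\int_{z\text{ in }v}e^{\|a(z)\|^2/A}\,\kappa(dz)\le10^{-3}\Delta^{-2}. \tag{4}$$
If the density per cell is at most half this bound, any fixed SNR is allowed by taking $A$ large.

## 4 Random Sampling in Polynomial Time

### 4.1 The path of posteriors

Add to $ty$ an independent standard Brownian bridge on $[0,1]$, and call the result $y_t$. Then $y_1=y$ and $y_t=tS(X)+W_t$, where $W_t$ is a Brownian motion independent of $X$. The posterior given the path up to time $t$ is
$$\pi_t(dx)=p_t(x)\,\mu(dx),\qquad p_t(x)\propto\exp\Big(\langle y_t,S(x)\rangle-\tfrac t2\|S(x)\|^2\Big). \tag{5}$$
It runs from the prior $\pi_0$ to the desired posterior $\pi_1$. The sampler follows this path, much as the sampler of [1] follows the posterior while data accumulate.

### 4.2 The jump-diffusion set-up

**The jump process.** The kernel $P_t$ is a lazy form of the birth and death step of [23]. From the scene $x$ it does the following.

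- With probability $1/4$, draw $z$ from $\kappa/\bar\kappa$. Add it with probability $\min\{1,\ \bar\kappa\,p_t(x\cup z)/((|x|+1)p_t(x))\}$.
- With probability $1/4$, choose $z\in x$ uniformly, if $x$ is nonempty. Delete it with probability $\min\{1,\ |x|\,p_t(x\setminus z)/(\bar\kappa\,p_t(x))\}$.
- Otherwise stay at $x$.

By the Mecke formula $P_t$ is reversible for $\pi_t$, with Dirichlet form
$$\mathcal E_t(f)=\frac14\iint\min\Big\{\frac{p_t(x)}{\bar\kappa},\frac{p_t(x\cup z)}{|x|+1}\Big\}\big(f(x\cup z)-f(x)\big)^2\,\mu(dx)\,\kappa(dz). \tag{6}$$
Since it stays put with probability at least $1/2$, it is positive semidefinite.

**The diffusion process.** Between jumps we apply any Markov kernel $D_t$ that preserves $\pi_t$. This can be a Langevin diffusion run for an exponential time, or a Metropolis-adjusted discretization of one. It can include changes of type or of track segments, or it can be the identity. The bounds hold for every such choice.

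The sampler starts from the prior. For $t=1/K,2/K,\dots,1$ in turn, it performs $J$ iterations, each consisting of $D_t$ followed by $P_t$. Let $\nu^y$ be the law of its output given $y$.

**Theorem 1** *Let $n\ge2$ and $0<\eta\le1/2$. IF*

1. *the data are generated by (1), with the Poisson prior used by the sampler, and*
2. *the sensor is the linear array (2), with displacements at most $b$, and (3) holds,*

*THEN there are constants $C_1,C_2$, depending only on $A$ and $b$, such that for $K=\lceil C_1n^4/\eta\rceil$ and every $J\ge(n/\eta)^{C_2}$,*
$$\mathbb E\,\|\nu^y-\pi_1\|_{TV}\le\eta .$$

**Theorem 2** *IF assumption 2 of Theorem 1 is replaced by that of a local sensor with $n$ cells satisfying (4), THEN the same conclusion holds, with $C_1,C_2$ depending only on $A$.*

**Proof:** Both theorems are proved in the Appendix.

### 4.3 Algorithm implementation

1. Generate $y_{1/K},\dots,y_1$ from $y$ and a Brownian bridge. Draw $x$ from $\mu$ and set $k=1$.
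2. Put $t=k/K$. Repeat $J$ times: update $x$ by $D_t$, and then by $P_t$.
3. If $k=K$, output $x$. Otherwise increase $k$ and return to 2.

The normalizing constant is never needed, since
$$\frac{p_t(x\cup z)}{p_t(x)}=\exp\Big(\langle y_t-tS(x),a(z)\rangle-\tfrac t2\|a(z)\|^2\Big). \tag{7}$$
If $S(x)$ is stored, a jump costs at most one draw from the track prior, one signature evaluation, and arithmetic linear in the length of the record. We count these as unit operations. Taking $D_t$ to be the identity already gives a polynomial-time algorithm.

## 5 Results

**Corollary 1** *Under the assumptions of either theorem, let $f$ be a measurable function of the scene with $|f|\le1$. Let $\hat f$ be its average over $\lceil1/\eta\rceil$ independent runs. Then*
$$\mathbb E(\hat f-f(X))^2\le\mathbb E\big(\mathbb E[f(X)\mid y]-f(X)\big)^2+5\eta .$$

**Proof:** Given $y$, the estimate is independent of $X$. Its conditional variance is at most $\eta$. Its squared bias is at most $4\|\nu^y-\pi_1\|_{TV}$. ∎

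The function need not be local. For example, it may indicate that there are exactly $M$ targets, or that a given sector contains a target of a given type.

**Corollary 2** *Let $\mu$ and the sensor satisfy the assumptions of either theorem. Suppose that the data instead come from a prior $\mu'=G\mu$, where $G$ can be evaluated and $\mu'(G>R)\le\eta$ for some $R\ge1$. Then the posterior under $\mu'$ can be sampled with expected variation error $6\eta$, using a number of iterations polynomial in $n$, $R$ and $1/\eta$.*

**Proof:** Put $G'=\min(G,R)$ and $c=\int G'd\mu\ge1-\eta$. The prior $\mu''=G'\mu/c$ is within $\eta$ of $\mu'$ in variation. Make $T=\lceil(R/\eta)\log(1/\eta)\rceil$ independent runs, each with accuracy $\eta/(2RT)$. Accept an output $x$ with probability $G'(x)/R$, and return the first one accepted. If none is accepted, return the empty scene.

Suppose first that the data come from $\mu''$. Their law has density $\pi_1(G')/c\le2R$ with respect to the law (1). Replacing all runs by exact samples therefore costs at most $\eta$. An accepted exact sample has the posterior law under $\mu''$. The probability that $\pi_1(G')<\eta$ is at most $2\eta$. Outside that event, all $T$ samples are rejected with probability at most $\eta$.

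So the laws of $(y,\text{output})$ and $(y,X)$ are within $4\eta$. Passing from $\mu''$ to $\mu'$ moves each by at most $\eta$. ∎

**A known number of targets.** Conditioning on $|X|=M$, with $\bar\kappa=M$, gives $G\le e\sqrt M$. The polynomial bound therefore extends to exactly $M$ independent targets.

**The cross array.** Consider two linear arms with independent noise, the geometry used in [1]. Suppose that the alphabet $\mathcal A$ of types is finite and fixed. Suppose also that, given its type, the parameters of a track seen by the two arms are independent, and that each arm satisfies Theorem 1.

Let $M^1,M^2$ be the vectors of type counts in the scenes seen by the two arms. Let $q$ be their common product Poisson law. Relative to two independent scenes, the pair has density
$$G=\mathbf 1\{M^1=M^2\}/q(M^1).$$
The probability that $G>R$ is at most $R^{-1/2}\sum_M\sqrt{q(M)}\le R^{-1/2}(Cn)^{|\mathcal A|}$, with $C$ depending only on $A$. Thus a polynomial $R$ suffices. Apply the proof of Corollary 2 to independent runs on the two arms, and then pair their targets uniformly at random within each type. This samples the cross array posterior in average-case polynomial time.

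**Scope.** The exponents are not optimized, and they grow with $A$ and $b$. We make no claim for adversarial data, or for a sampler started at the final noise level. Our model also differs from that of [1]. The prior is Poisson, the imager is additive with no occlusion, and the jumps create whole tracks. The theorems allow segment moves in addition to these jumps, but do not show that segment moves alone suffice.

## 6 Appendix

Constants $C$ depend only on $A$ and $b$, and on $A$ alone for Theorem 2. They may change from line to line. Each of (3) and (4) implies
$$\int e^{\|a\|^2/A}\,d\kappa\le An. \tag{8}$$
The *weight* of a set $I$ of tracks is $w(I)=\sum_{z\in I}(1+\|a(z)\|^2)$. It bounds both $|I|$ and $\sum_{z\in I}\|a(z)\|$.

### 6.1 Exchanging two scenes

Let $x,x'$ be disjoint scenes and $U=x\cup x'$. Put $\epsilon(z)=1$ on $x$ and $\epsilon(z)=-1$ on $x'$. For $I\subset U$ define
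$$v_I=\sum_{z\in I}\epsilon(z)a(z),\qquad \Phi(I)=-\langle v_I,v_{U\setminus I}\rangle=\|v_I\|^2-\langle v_I,v_U\rangle .$$
Exchanging the tracks of $I$ between the two scenes produces $x_I=x\triangle I$ and $U\setminus x_I$. Their signals are $S(x)-v_I$ and $S(x')+v_I$. The data terms in (5) cancel, which leaves
$$p_t(x)\,p_t(x')=e^{t\Phi(I)}\,p_t(x_I)\,p_t(U\setminus x_I). \tag{9}$$
Note that $\Phi(\emptyset)=\Phi(U)=0$ and $x_U=x'$.

**Lemma 1** *Let $I\subset I'\subset U$. The tracks of $I'\setminus I$ can be added to $I$ one at a time so that every intermediate set has*
$$\Phi\le\max\{\Phi(I),\Phi(I')\}+w(I'\setminus I).$$

**Proof:** The function $\psi(v)=\|v\|^2-\langle v,v_U\rangle$ is convex, and $\Phi(I)=\psi(v_I)$. Let $I''$ be the current set. Convexity gives
$$\sum_{z\in I'\setminus I''}\langle\nabla\psi(v_{I''}),\epsilon(z)a(z)\rangle\le\Phi(I')-\Phi(I'').$$
So some term is at most $\max\{0,\Phi(I')-\Phi(I'')\}$. Adding that track $z$ gives a set with $\Phi\le\max\{\Phi(I''),\Phi(I')\}+\|a(z)\|^2$. The claim follows by induction. ∎

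An *exchange scheme of width $m$* consists of a measurable set $\mathcal G$ of pairs of disjoint scenes and, for each scene $U$, a family $\mathcal J(U)$ of at most $e^m$ subsets of $U$. For every $(x,x')\in\mathcal G$, with $U=x\cup x'$, we require that

- $|U|\le e^m$, and
- $U$ can be ordered so that every initial segment $I$ belongs to $\mathcal J(U)$ and has $\Phi(I)\le m$.

A scheme does not depend on the data. A scheme of width $m$ is also one of any larger width.

Define $\varrho_t(z)=\int p_t(x\cup z)\,\mu(dx)$. By the Mecke formula, $\varrho_t\kappa$ is the intensity measure of $\pi_t$.

**Lemma 2** *Fix a scheme of width $m$ with $\bar\kappa\le e^m$, and fix $t\le1$ and $y_t$. Call a pair good if it lies in $\mathcal G$ and all its tracks have $\varrho_t(z)\le e^m$. Let $\beta_t$ be the $\pi_t\otimes\pi_t$ probability that a pair is not good. Then every measurable $f$ with values in $[0,2]$ satisfies*
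$$\operatorname{Var}_{\pi_t}(f)\le4e^{5m}\mathcal E_t(f)+2\beta_t .$$

**Proof:** We drop the subscript $t$. Under $\mu\otimes\mu$, the union $U$ has the Poisson law $\mu_2$ of intensity $2\kappa$. Given $U$, the scene $x$ is a uniform subset of it. With $V(x)=p(x)p(U\setminus x)$,
$$\operatorname{Var}(f)\le2\beta+\frac12\int\mu_2(dU)\,2^{-|U|}\sum_{x:\,(x,U\setminus x)\text{ good}}V(x)\big(f(x)-f(U\setminus x)\big)^2 .$$

Fix a $U$ for which some pair is good. For each good pair, the sets $x_I$ along the ordering form a path from $x$ to $U\setminus x$. It has at most $e^m$ steps, each a birth or a death.

By (9), $V(x)\le e^mV(\tilde x)$ at every vertex $\tilde x$ of this path. A given $\tilde x$ lies on at most $e^m$ of the paths, because $x=\tilde x\triangle I$ for some $I\in\mathcal J(U)$. By the Cauchy–Schwarz inequality along each path, the inner sum is at most
$$e^{3m}\sum_{\tilde x\subset U}\ \sum_{z\in U\setminus\tilde x}\min\{V(\tilde x),V(\tilde x\cup z)\}\big(f(\tilde x\cup z)-f(\tilde x)\big)^2 .$$
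All terms here have $|\tilde x|+1\le e^m$ and $\varrho(z)\le e^m$. Writing $\tilde x'=U\setminus(\tilde x\cup z)$, we have
$$\min\{V(\tilde x),V(\tilde x\cup z)\}\le\min\{p(\tilde x),p(\tilde x\cup z)\}\,\big(p(\tilde x')+p(\tilde x'\cup z)\big).$$

Now integrate over $U$. By the Mecke formula, $(\tilde x,\tilde x',z)$ is integrated against $\mu\otimes\mu\otimes\kappa$. The integral over $\tilde x'$ contributes $1+\varrho(z)\le2e^m$. The remaining minimum is at most $e^m$ times the minimum in (6). The total is at most $\frac12e^{3m}\cdot2e^m\cdot e^m\cdot4\mathcal E(f)$. ∎

**Lemma 3** *Under the assumptions of either theorem, for every $\ell\ge C+\log n$ there is an exchange scheme of width $C\ell$ such that*
$$\Pr\{(X,X')\notin\mathcal G\}\le Cne^{-\ell}.$$
*This holds for every coupling of two almost surely disjoint scenes $X,X'$, each with law $\mu$.*

### 6.2 Proof of Lemma 3 for the linear array

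We may assume that $\ell\ge\max(b,1)$.

**Step 1: blocks.** Put $N=\max\{1,\lfloor n/\ell\rfloor\}$ and $h=n/N$. Divide the circle into the blocks $B_k=[kh,(k+1)h)$, for $0\le k<N$. Then $h<2\ell$, and $h\ge\ell$ when $N\ge2$.

By (3) and the Poisson exponential formula, the tracks of $X$ in one block satisfy $\mathbb Ee^{w/A}\le\exp(2eA\ell)$. The same holds for $X'$. So, except with probability $2Ne^{-\ell}$,
$$\text{the tracks of }U\text{ in each block have weight at most }C\ell. \tag{10}$$

**Step 2: splitting the kernel.** The Hermitian product of $d(\theta+u)$ with $d(\theta)$ is
$$\Gamma(u)=\frac{e^{i\omega_1u}-e^{i\omega_2u}}{2i\,n\sin(\pi u/n)},\qquad\omega_1=2\pi-\frac\pi n,\quad\omega_2=-\frac\pi n .$$
The numerator has modulus $2|\sin\pi u|$. Euler's integral $\int_0^\infty r^{c-1}(1+r)^{-1}dr=\pi/\sin\pi c$ gives, for $0<u<n$,
$$\frac1{n\sin(\pi u/n)}=\frac1\pi\int_0^\infty\frac{e^{-\tau u}+e^{-\tau(n-u)}}{1+e^{-n\tau}}\,d\tau .$$
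For all real $u$, define
$$\Gamma_{\rm far}(u)=\frac{e^{i\omega_1u}-e^{i\omega_2u}}{2\pi i}\int_0^{1/\ell}\frac{e^{-\tau u}+e^{-\tau(n-u)}}{1+e^{-n\tau}}\,d\tau .$$
Integrating over $\tau>1/\ell$ shows that, for $0<u<n$,
$$|\Gamma(u)-\Gamma_{\rm far}(u)|\le\frac{2e^{-u/\ell}}{1+u}+\frac{2e^{-(n-u)/\ell}}{1+n-u}.$$
For $u$ in $[-2b,0]$ or $[n,n+2b]$, both kernels are bounded by $C$.

Let $z,z'$ have real representatives $\theta,\theta'$ of their reference directions, with $0<\theta'-\theta<n$. Let $\delta$ be their distance on the circle. Write $\theta_j=\theta+\xi_j(z)$ and $\theta'_j=\theta'+\xi_j(z')$. Since displacements are at most $b$ and the imager has range $b$,
$$\Big|\langle a(z),a(z')\rangle-\operatorname{Re}\sum_js_j(z')\overline{s_j(z)}\,\Gamma_{\rm far}(\theta'_j-\theta_j)\Big|\le C\|a(z)\|\|a(z')\|\frac{e^{-\delta/\ell}}{1+\delta}. \tag{11}$$

**Step 3: the far field.** Take a real interval $[\alpha,\alpha')$ of length at most $n$, and a frequency $\omega\in\{\omega_1,\omega_2\}$. For a track with a representative $\theta\in[\alpha,\alpha')$, define two elements of $L^2([0,1/\ell];\mathbb C^L)$:
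$$\varphi^+(z)(\tau)=\big(s_je^{i\omega\theta_j-\tau(\theta_j-\alpha)}\big)_j,\qquad\varphi^-(z)(\tau)=\big(s_je^{i\omega\theta_j-\tau(\alpha'-\theta_j)}\big)_j .$$
For other tracks set both to zero. Put $F^\pm[\alpha,\alpha')=\sum_{z\in U}\epsilon(z)\varphi^\pm(z)$. We claim that, for a fixed interval, frequency and sign,
$$\Pr\{\|F^\pm\|>C\sqrt\ell\}\le2e^{-\ell}. \tag{12}$$

The means of the sums over $X$ and $X'$ cancel. It therefore suffices to bound
$$\Xi=\sum_{z\in X}\varphi(z)-\int\varphi\,d\kappa,\qquad\varphi=\varphi^\pm,$$
with failure probability $e^{-\ell}$. Let $r$ be $\theta-\alpha$ or $\alpha'-\theta$, according to the sign. Then
$$|\varphi(z)(\tau)|\le e\,\|a(z)\|e^{-\tau r},\qquad\|\varphi(z)\|^2\le e^2\|a(z)\|^2\min\{1/\ell,1/r\}. \tag{13}$$

Regard the function space as a real Hilbert space. First project $\varphi$ onto a finite-dimensional subspace, which does not increase its norm. Let $\gamma$ be a standard Gaussian vector in that subspace, and put
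$$\Psi(\gamma)=\int\big(e^{\langle\gamma,\varphi\rangle}-1-\langle\gamma,\varphi\rangle\big)\,d\kappa .$$
The exponential formula gives $\mathbb E_X\mathbb E_\gamma e^{\langle\gamma,\Xi\rangle-\Psi(\gamma)}=1$. So the inner expectation is at most $e^\ell$, except with probability $e^{-\ell}$.

On that event, shift $\gamma$ by a vector $\zeta$ of the subspace and apply Jensen's inequality. Simultaneously for all $\zeta$,
$$\langle\zeta,\Xi\rangle\le\ell+\tfrac12\|\zeta\|^2+\int\big(e^{q}-1-\langle\zeta,\varphi\rangle\big)\,d\kappa,\qquad q=\langle\zeta,\varphi\rangle+\tfrac12\|\varphi\|^2 .$$

Take $\|\zeta\|=\sqrt\ell$. For $\ell\ge C$, (13) gives $|q|\le C+\|a\|^2/(3A)$. The integrand is at most
$$\tfrac12q^2e^{|q|}+\tfrac12\|\varphi\|^2\le C\big(\langle\zeta,\varphi\rangle^2+\|\varphi\|^2\big)e^{\|a\|^2/(2A)} .$$
By (13) and (3), its integral is at most
$$C\int_0^n\bigg[\Big(\int_0^{1/\ell}e^{-\tau r}|\zeta(\tau)|\,d\tau\Big)^2+\min\{1,1/r\}\bigg]dr\le C(\pi\ell+1+\log n)\le C\ell .$$
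Here we used Hilbert's inequality,
$$\iint\frac{|\zeta(\tau)||\zeta(\tau')|}{\tau+\tau'}\,d\tau\,d\tau'\le\pi\|\zeta\|^2 .$$
Choosing $\zeta$ parallel to $\Xi$ bounds the projection of $\Xi$ by $C\sqrt\ell$. Letting the subspaces increase to the whole space proves (12).

Let $\mathcal G$ consist of the pairs that satisfy (10) and have $\|F^\pm\|\le C\sqrt\ell$ for both signs, both frequencies, and all the intervals $[0,kh)$ and $[kh,n)$ with $1\le k<N$. A union bound gives the probability estimate of the lemma. From now on we fix a pair in $\mathcal G$.

The bound on $F^\pm$ survives moving each endpoint to the right within its block. Such a move multiplies the common terms by a single function of $\tau$, which is at most $e^2$. It also adds or removes tracks from at most two blocks. Each of these contributes at most $C\|a(z)\|/\sqrt\ell$ in norm, so by (10) their total is at most $C\sqrt\ell$. Hence, for every $c_0\in B_0$ and $c_k\in B_k$ with $1\le k<N$,
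$$\|F^\pm[c_0,c_k)\|+\|F^\pm[c_k,c_0+n)\|\le C\sqrt\ell . \tag{14}$$

**Step 4: choosing the cuts.** Suppose that $N\ge2$. For a point $c$ of the circle, let
$$Q(c)=\sum\|a(z)\|\|a(z')\|\frac{e^{-\delta/\ell}}{1+\delta},$$
where the sum is over pairs of tracks of $U$ whose shorter connecting arc contains $c$.

Let $\delta_k(z)$ be the distance from $\theta(z)$ to $B_k$. A pair is counted for a set of $c$ of length at most $\delta$. If it is counted for some $c\in B_k$, then $\delta\ge\delta_k(z)+\delta_k(z')$. By (10),
$$\frac1h\int_{B_k}Q(c)\,dc\le\frac1\ell\Big(\sum_{z\in U}\|a(z)\|e^{-\delta_k(z)/\ell}\Big)^2\le C\ell .$$
So each block contains a point $c_k$ with $Q(c_k)\le C\ell$.

**Step 5: the scheme.** Put $I_0=\emptyset$ and $I_N=U$. For $1\le k<N$, let $I_k$ be the set of tracks with directions in $[c_0,c_k)$. Its complement occupies $[c_k,c_0+n)$.

Apply (11) to every pair with $z\in I_k$ and $z'\notin I_k$. The shorter arc of such a pair contains $c_0$ or $c_k$. The error terms therefore sum to at most $C(Q(c_0)+Q(c_k))\le C\ell$.

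In the terms involving $\Gamma_{\rm far}$, factor
$$e^{-\tau(\theta'_j-\theta_j)}=e^{-\tau(\theta'_j-c_k)}e^{-\tau(c_k-\theta_j)},\qquad e^{-\tau(n-\theta'_j+\theta_j)}=e^{-\tau(c_0+n-\theta'_j)}e^{-\tau(\theta_j-c_0)} .$$
By the Cauchy–Schwarz inequality, the signed sum of these terms has modulus at most
$$\sum_{\omega}\Big(\|F^+[c_k,c_0+n)\|\,\|F^-[c_0,c_k)\|+\|F^-[c_k,c_0+n)\|\,\|F^+[c_0,c_k)\|\Big).$$
This is at most $C\ell$ by (14). Thus $\Phi(I_k)\le C\ell$ for all $k$.

The set $I_{k+1}\setminus I_k$ lies in $B_k\cup B_{k+1}$, with $B_N=B_0$, so its weight is at most $C\ell$. Lemma 1 now orders $U$ with $\Phi\le C\ell$ on every initial segment. This also covers $N=1$, where no cuts are needed.

For $U$ satisfying (10), let $\mathcal J(U)$ contain the subsets that, for some $0\le k<N$, agree with the tracks in $[0,kh)$ outside $B_0\cup B_k\cup B_{k+1}$. For other $U$ let it be empty. The family contains all our initial segments and has at most $N2^{C\ell}\le e^{C\ell}$ members. Finally, $|U|\le CN\ell\le e^{C\ell}$. ∎

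### 6.3 Proof of Lemma 3 for a local sensor

A *cluster* consists of the tracks in one connected component of the cells occupied by $U$. Let $\mathcal G$ be the set of pairs in which every cluster has weight at most $2A\ell$.

Order the clusters by a fixed rule depending only on $U$. A union of clusters has $\Phi=0$, by orthogonality. Lemma 1 therefore exchanges the clusters one after another with $\Phi\le2A\ell$.

When all clusters of $U$ obey the weight bound, let $\mathcal J(U)$ consist of the unions of the first several clusters with a subset of the next. Otherwise let it be empty. This is a scheme of width $C\ell$.

It remains to bound the probability. Put $c=10^{-3}\Delta^{-2}$. By (4), the tracks of $X$ in one cell satisfy
$$\mathbb Ee^{w/A}\le q_1:=e^{ec},\qquad\mathbb E[e^{w/A};\text{ the cell is occupied}]\le q_0:=e^{ec}-1,$$
and $q_0q_1\le6c$. Different cells are independent within one scene.

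Fix a connected set of $k$ cells. If $U$ occupies them all, they can be divided into cells occupied by $X$ and cells occupied by $X'$. There are $2^k$ possible divisions. For each one, apply Markov's inequality to $e^{w/(2A)}$, and then the Cauchy–Schwarz inequality between $X$ and $X'$. The probability that all $k$ cells are occupied, with total weight above $2A\ell$, is at most
$$e^{-\ell}\,2^k(q_0q_1)^{k/2}.$$
There are at most $n(e\Delta)^k$ connected sets of $k$ cells [24]. Since $2e\Delta\sqrt{6c}\le1/2$, summing over $k\ge1$ gives $ne^{-\ell}$. ∎

### 6.4 Proof of Theorems 1 and 2

Take the scheme of Lemma 3, with $m=C\ell$ large enough that $m\ge A\ell$ and $\bar\kappa\le e^m$.

**Most pairs are good.** Given $y_t$, draw $X$ and $X'$ independently from $\pi_t$. They are almost surely disjoint. Averaged over the data, each has law $\mu$, so Lemma 3 applies.

By (7), $\varrho_t(z)$ is the conditional expectation of $\exp(\langle a(z),W_t\rangle-\frac t2\|a(z)\|^2)$ given $y_t$. Since $A\ge1$ and $t\le1$, Jensen's inequality gives
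$$\mathbb E\,\varrho_t(z)^{1+1/A}\le e^{\|a(z)\|^2/A}.$$
By (8), the expected number of tracks of $X$ with $\varrho_t>e^m$ is
$$\mathbb E\int\varrho_t\,\mathbf 1\{\varrho_t>e^m\}\,d\kappa\le e^{-m/A}An .$$
The same holds for $X'$. Consequently
$$\mathbb E\beta_t\le Cne^{-\ell}. \tag{15}$$

**Successive posteriors overlap.** Let $t'=t-1/K$, and put
$$r=\frac{d\pi_{t'}}{d\pi_t},\qquad\chi_t=\int(r-2)_+\,d\pi_t .$$
Let $\phi_x$ be the density of $y_t-y_{t'}$ given $X=x$. It is Gaussian with mean $S(x)/K$ and variance $1/K$ in each coordinate. Put $\bar\phi=\int\phi_{x'}\,\pi_{t'}(dx')$.

Bayes' rule gives $r(x)=\bar\phi/\phi_x$. By convexity of the positive part,
$$\mathbb E[\chi_t\mid y_{t'}]=\int\pi_{t'}(dx)\int(\bar\phi-2\phi_x)_+\le\iint\pi_{t'}(dx)\,\pi_{t'}(dx')\int(\phi_{x'}-2\phi_x)_+ .$$
Put $\sigma=\|S(x)-S(x')\|/\sqrt K$, and let $Z$ be standard normal. The innermost integral is at most
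$$\Pr\{\sigma Z+\sigma^2/2>\log2\}\le C\sigma^4 .$$
By (8), $\mathbb E\|S(X)\|^4\le\mathbb E\big(\sum_{z\in X}\|a(z)\|\big)^4\le Cn^4$. Hence
$$\mathbb E\chi_t\le Cn^4/K^2. \tag{16}$$

**One stage.** Let $f_0=\min(r,2)$, and define $f_{j+1}=P_tD_t^*f_j$, with the adjoint taken in $L^2(\pi_t)$. Both operators preserve the mean and the range $[0,2]$, and neither increases the variance. Since $P_t$ is a positive semidefinite contraction,
$$\operatorname{Var}(f_{j+1})\le\operatorname{Var}(D_t^*f_j)-\mathcal E_t(D_t^*f_j)\le\operatorname{Var}(f_j)-\mathcal E_t(D_t^*f_j).$$
As $\operatorname{Var}(f_0)\le1$, some $j<J$ has $\mathcal E_t(D_t^*f_j)\le1/J$. Applying Lemma 2 to $D_t^*f_j$ gives
$$\operatorname{Var}(f_J)\le4e^{5m}/J+2\beta_t .$$
The discarded part of $r$ has mass $\chi_t$, and $f_J$ has mean $1-\chi_t$. Therefore
$$\|\pi_{t'}(D_tP_t)^J-\pi_t\|_{TV}\le\chi_t+\big(e^{5m}/J+\beta_t/2\big)^{1/2}. \tag{17}$$

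**All stages.** Markov kernels do not increase variation distance, and the sampler starts exactly at $\pi_0$. Given the data path, its final error is thus at most the sum of (17) over the $K$ stages. Averaging over the Brownian bridge does not increase the distance from $\pi_1$. By (15), (16) and Jensen's inequality,
$$\mathbb E\|\nu^y-\pi_1\|_{TV}\le\frac{Cn^4}K+K\Big(\frac{e^{5m}}J+Cne^{-\ell}\Big)^{1/2}.$$

Choose $K=\lceil C_1n^4/\eta\rceil$ so that the first term is at most $\eta/2$. Next choose $\ell=C\log(n/\eta)$, large enough for Lemma 3 and so that $Cne^{-\ell}\le\eta^2/(8K^2)$. The second term is then at most $\eta/2$ whenever $J\ge8K^2e^{5m}/\eta^2$. Since $m=C\ell$, this threshold is at most $(n/\eta)^{C_2}$.

Q.E.D.
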